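\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\cb}{\bm{c}}
\newcommand{\fb}{\bm{f}}
\newcommand{\hb}{\bm{h}}
\newcommand{\tb}{\bm{t}}
\newcommand{\alphab}{\bm{\alpha}}
\newcommand{\thetab}{\bm{\theta}}
\newcommand{\phib}{\bm{\phi}}
\newcommand{\xib}{\bm{\xi}}

\begin{document}

\title{\LARGE \bf A One-Induction Proof of Uniform Approximation with
Random Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive controllers often model an unknown nonlinearity by a shallow
neural network whose hidden layer is drawn at random and then frozen.
Lamperski and Lekang proved that $m$ such ReLU neurons approximate a
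smooth function on a ball with $L_\infty$ error $O(m^{-1/2})$, with high
probability. Their proof rests on Dudley's entropy integral. The standard
alternative combines symmetrization, the contraction theorem, and
McDiarmid's inequality. This paper gives a proof that invokes none of
these theorems. Taylor's formula supplies the output weights, and a single
induction on the number of neurons supplies the tail bound, using only the
inequalities of Jensen, Cauchy--Schwarz, and Markov. The resulting bound
is stronger than the original: the term proportional to the square root of
the dimension disappears, and the other term shrinks by a factor of more
than five. We also record the consequence for model reference adaptive
control.
\end{abstract}

\section{Introduction}

Stability proofs for neural adaptive controllers typically need a network
that matches an unknown function at every point of a bounded region
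\cite{lavretsky}. When only the output layer adapts, the hidden layer must
be chosen before the function is known. Lamperski and Lekang
\cite[Theorem~1]{LL} showed that a random choice works. If $m$ ReLU
neurons have weights on the unit sphere and biases in an interval, drawn
from a density bounded away from zero, then a smooth function can be
matched on a ball to within $O(m^{-1/2})$ with high probability. All
constants are explicit.

The difficulty lies in controlling the error at all points at once without
losing a logarithmic factor. In \cite{LL} this takes sub-Gaussian
increments, Orlicz norms, covering numbers, and a tail version of Dudley's
chaining theorem.

The contribution of this paper is a short proof from first principles. We
add an arbitrary affine function to the error and bound the exponential
moment of the maximum of the sum. This stronger statement can be proved
one neuron at a time, because a centered ReLU neuron costs no more than an
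affine function added with both signs. That function is then absorbed into
the affine term already present. The argument yields the theorem of
\cite{LL} with smaller constants. (Its printed statement needs two small
corrections, explained in Remark~\ref{rem:misprints}.) As an application,
we lower the number of neurons that suffices for the controller studied
there.

Several other routes to uniform bounds are known. Lamperski and Salapaka
\cite{LS} replace chaining by a single covering and a functional Hoeffding
inequality, at the price of a factor $\sqrt{\log m}$. Foss and Lamperski
\cite{FL} remove the affine part of the network and recover the rate
$m^{-1/2}$, again through an entropy integral. Klusowski and Barron
\cite{KB} get faster rates by chaining when the hidden layer may depend on
the target. Uniform Monte Carlo estimates can also be derived from Sobolev
embeddings \cite{GGJKS}.

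The closest work is that of Gonon \cite{gonon}, who bounds the
\emph{expected} uniform error of random ReLU networks under different
sampling assumptions. He symmetrizes, applies the Ledoux--Talagrand
contraction theorem \cite[Theorem~4.12]{LTbook}, and estimates a linear
Rademacher sum. Following these steps by McDiarmid's inequality
\cite{mcdiarmid} gives the simplest earlier route to the theorem of
\cite{LL} that we know, and it too avoids the factor $\sqrt n$. That route
is brief only because of what it quotes. Symmetrization uses a second
sample and random signs. Contraction is an induction over the samples.
McDiarmid's inequality is another induction, which needs a Doob martingale
and Hoeffding's lemma. The proof below has one induction, no auxiliary
randomness, and no separate treatment of the mean and the deviation.

Our ingredients have precedents. Inequality \eqref{eq:maxmin} is the
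one-variable, absolute-value case of the Ledoux--Talagrand comparison
\cite{LT89,LTbook}; this case can be checked in two sentences. Inequality
\eqref{eq:step} does the work of symmetrization and contraction for one
summand. Carrying an extra function through an induction is familiar from
proofs of contraction \cite{MZ,maurer}. Comparison has been applied to
high moments in \cite{CP} and to exponential moments of ReLU networks in
\cite{GRS}. We take the potential $\cosh\|\cdot\|$ from Pinelis
\cite{pinelis}. What we add is the induction hypothesis \eqref{eq:claim},
which reduces the whole tail estimate to two deterministic inequalities.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:main}
states and proves the approximation theorem. The control application is in
Section~\ref{sec:application}, and Section~\ref{sec:conclusion} concludes.

\section{Notation}
\label{sec:notation}

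Bold symbols are random, and $\E$ and $\P$ stand for expectation and
probability. Expectations of random functions are taken pointwise. We
write $\|\cdot\|$ for the Euclidean norm, $B_0(R)\subset\R^n$ for the
closed ball of radius $R>0$ about the origin, and $j$ for the imaginary
unit.

\section{Uniform Approximation by Random ReLUs}
\label{sec:main}

We first state the error bound and compare it with that of \cite{LL}. Two
lemmas then give the complete proof.

\subsection{Background}

The unit sphere $\S^{n-1}$ carries its surface measure $\mu_{n-1}$, of
total mass $A_{n-1}$. For $n=1$ this is counting measure on $\{-1,1\}$, so
$A_0=2$. For every $n\ge1$, polar coordinates $\omega=r\alpha$ give
$d\omega=r^{n-1}dr\,\mu_{n-1}(d\alpha)$. Densities on
$\S^{n-1}\times[-R,R]$ are relative to $\mu_{n-1}(d\alpha)\,dt$. The ReLU
is
$$
\sigma(y)=\max\{0,y\}=\tfrac12(y+|y|).
$$

As in \cite{LL}, the target $f:\R^n\to\R$ is given in terms of its Fourier
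transform by
\begin{equation}
\label{eq:ift}
f(x)=\int_{\R^n}e^{j2\pi\omega^\top x}\hat f(\omega)\,d\omega .
\end{equation}

\subsection{Error Bound for Random ReLU Networks}

The smoothness hypothesis is also that of \cite{LL}: for some $k\ge n+3$
and $\rho>0$,
\begin{equation}
\label{eq:smooth}
|\hat f(\omega)|\,(1+\|\omega\|^k)\le\rho
\quad\text{for all }\omega\in\R^n .
\end{equation}

\begin{theorem}
\label{thm:main}
{\it
Suppose that $f$ satisfies \eqref{eq:smooth}. Draw $(\alphab_i,\tb_i)$,
$i=1,\ldots,m$, independently from a density $P$ on
$\S^{n-1}\times[-R,R]$ whose infimum $P_{\min}$ is positive. Then there
are deterministic $a\in\R^n$ and $b\in\R$, and coefficients $\cb_i$, with
\begin{align}
\label{eq:a}
\|a\|&\le 2\pi A_{n-1}\rho,\\
\label{eq:b}
|b|&\le\left(\tfrac1n+\tfrac13+2\pi R\right)A_{n-1}\rho,\\
\label{eq:c}
|\cb_i|&\le\frac{8\pi^2\rho}{mP_{\min}},
\end{align}
for which the network
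$$
\fb_N(x)=a^\top x+b+\sum_{i=1}^m\cb_i\sigma(\alphab_i^\top x-\tb_i)
$$
has the following property. For each $\nu\in(0,1)$, with probability at
least $1-\nu$,
\begin{equation}
\label{eq:error}
\sup_{x\in B_0(R)}|\fb_N(x)-f(x)|\le\kappa\sqrt{\frac{\log(4/\nu)}{m}},
\end{equation}
where $\kappa=46\pi^2\rho R/P_{\min}$.
}
\end{theorem}

Since $46<264$, and $\frac1n+\frac13<1$ for $n\ge2$, Theorem~1 of
\cite{LL} follows at once.

\begin{corollary}[\cite{LL}]
\label{cor:LL}
{\it
The same network satisfies \eqref{eq:c}, $\|a\|\le4\pi A_{n-1}\rho$, and
$|b|\le(1+2\pi R)A_{n-1}\rho$, where the summand $1$ is replaced by $4/3$
if $n=1$. With probability at least $1-\nu$, its error on $B_0(R)$ is at
most $m^{-1/2}\big(\kappa_0+\kappa_1\sqrt{\log(4/\nu)}\big)$, where
\begin{align*}
\kappa_0&=512n^{1/2}\pi^{5/2}R\rho
          \left(\frac{\pi}{P_{\min}}+A_{n-1}\right),\\
\kappa_1&=\frac{264\pi^2\rho R}{P_{\min}}+\rho A_{n-1}(4+256R\pi).
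\end{align*}
}
\end{corollary}

\begin{remark}
\label{rem:misprints}
Corollary~\ref{cor:LL} departs from the printed statement in \cite{LL} in
two places, and both changes are necessary. First, that statement has the
negative number $\log(\nu/4)$ under the square root, while its proof has
$\log(4/\nu)$.

Second, it asserts $|b|\le(1+2\pi R)A_{n-1}\rho$ for all $n$. This was
corrected to $(2+4\pi R)A_{n-1}\rho$ in \cite{LS}. Our bound \eqref{eq:b}
implies the corrected bound for all $n$ and the printed one for $n\ge2$.
For $n=1$ the printed one is false. Take
$\hat f(\omega)=\rho/(1+\omega^4)$, $R=0.01$, and $P=1/(4R)$. Then
$f(0)=\pi\rho/\sqrt2>2.22\rho$, whereas the printed coefficient bounds
force
$$
|\fb_N(0)|\le(2+4\pi R+32\pi^2R^2)\rho<2.16\rho
$$
for every $m$. The error therefore cannot tend to zero.
\end{remark}

We use the same network as \cite{LL}. Subsection~\ref{ss:integral} writes
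$f$, up to an affine term, as an integral of ReLUs against a bounded
function. The network is the importance sampling estimate of this
integral, as in \cite{RR,gonon}. The main simplification is in
Subsection~\ref{ss:sampling}, which bounds the sampling error.

\subsection{Integral Representation}
\label{ss:integral}

Expanding Fourier modes in ReLUs goes back to Breiman \cite{breiman}; see
also \cite{KB,LL}. We integrate along each ray of frequencies first, which
is the classical decomposition into plane waves. This makes the phases and
conditional densities of \cite{LL} unnecessary, and $n=1$ needs no
separate treatment.

\begin{lemma}
\label{lem:integral}
{\it
Under \eqref{eq:smooth}, there are $a$ and $b$ satisfying \eqref{eq:a} and
\eqref{eq:b}, and a measurable $g$ with $|g|\le8\pi^2\rho$, such that on
$B_0(R)$
\begin{multline*}
f(x)=a^\top x+b\\
+\int_{\S^{n-1}}\int_{-R}^R g(\alpha,t)\sigma(\alpha^\top x-t)
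\,dt\,\mu_{n-1}(d\alpha).
\end{multline*}
}
\end{lemma}

\begin{proof}
Taking real parts in \eqref{eq:ift} and using polar coordinates gives
\begin{align}
\label{eq:waves}
f(x)&=\int_{\S^{n-1}}f_\alpha(\alpha^\top x)\,\mu_{n-1}(d\alpha),\\
\nonumber
f_\alpha(y)&:=\operatorname{Re}\int_0^\infty
e^{j2\pi ry}\hat f(r\alpha)r^{n-1}dr .
\end{align}
By \eqref{eq:smooth}, $|\hat f(r\alpha)|\le\rho\min\{1,r^{-n-3}\}$. So
dominated convergence shows that $f_\alpha$ is $C^2$, and splitting the
integral at $r=1$ gives
\begin{equation}
\label{eq:derivatives}
|f_\alpha^{(p)}|\le(2\pi)^p\rho\left(\frac1{n+p}+\frac1{3-p}\right),
\quad p=0,1,2.
\end{equation}
In particular, $|f_\alpha'|\le2\pi\rho$ and $|f_\alpha''|\le8\pi^2\rho$.
For $|y|\le R$, Taylor's formula at $-R$ reads
\begin{multline*}
f_\alpha(y)=f_\alpha(-R)+f_\alpha'(-R)(y+R)\\
+\int_{-R}^Rf_\alpha''(t)\sigma(y-t)\,dt .
\end{multline*}
Substituting this into \eqref{eq:waves} proves the lemma, with
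$g(\alpha,t)=f_\alpha''(t)$ and
\begin{align*}
a&=\int_{\S^{n-1}}f_\alpha'(-R)\,\alpha\,\mu_{n-1}(d\alpha),\\
b&=\int_{\S^{n-1}}\big(f_\alpha(-R)+Rf_\alpha'(-R)\big)
   \mu_{n-1}(d\alpha).
\end{align*}
\end{proof}

\subsection{Importance Sampling}
\label{ss:sampling}

For a continuous function $F$ on $B_0(R)$, put
$$
\Phi(F)=\max_{x\in B_0(R)}e^{F(x)} .
$$
Jensen's inequality at each $x$ shows that $\Phi$ of an average, or of an
expectation, is at most the corresponding average of $\Phi$.

We need two deterministic inequalities. The first is
\begin{equation}
\label{eq:maxmin}
\Phi(F+|\phi|)+\Phi(F-|\phi|)\le\Phi(F+\phi)+\Phi(F-\phi).
\end{equation}
Since $F+|\phi|=\max\{F+\phi,F-\phi\}$, the first term on the left equals
the larger term on the right. Since $F-|\phi|$ lies below both
$F\pm\phi$, the second is at most the smaller.

The other inequality holds in any real inner product space:
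\begin{equation}
\label{eq:cosh}
\cosh\|u+v\|+\cosh\|u-v\|\le2\cosh\|u\|\cosh\|v\| .
\end{equation}
Its left side is $\cosh\sqrt{S+D}+\cosh\sqrt{S-D}$, where
$S=\|u\|^2+\|v\|^2$ and $D=2|\langle u,v\rangle|$. This is nondecreasing
in $D\in[0,S]$, because $\cosh\sqrt z=\sum_{p\ge0}z^p/(2p)!$ is convex for
$z\ge0$. Raising $D$ to $2\|u\|\|v\|$ gives
$\cosh(\|u\|+\|v\|)+\cosh(\|u\|-\|v\|)$, which is the right side.

\begin{lemma}
\label{lem:sampling}
{\it
Let $M>0$, and let $(\alphab_i,\tb_i,\cb_i)$, $i=1,\ldots,m$, be
independent triples with $\|\alphab_i\|=1$, $|\tb_i|\le R$, and
$|\cb_i|\le M/m$. Set
$\hb(x)=\sum_{i=1}^m\cb_i\sigma(\alphab_i^\top x-\tb_i)$. For each
$\nu\in(0,1)$, with probability at least $1-\nu$,
$$
\sup_{x\in B_0(R)}|\hb(x)-\E\hb(x)|
\le4RM\sqrt{\frac{2\log(4/\nu)}{m}} .
$$
}
\end{lemma}

\begin{proof}
Give the affine functions $u(x)=w^\top x+w_0$ the inner product norm
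$\|u\|_*=(2R^2\|w\|^2+2w_0^2)^{1/2}$, so that $|u|\le\|u\|_*$ on $B_0(R)$.
Fix $\lambda\in\R$ and define
\begin{align*}
\xib_i(x)&=\lambda\cb_i\sigma(\alphab_i^\top x-\tb_i),\\
\phib_i(x)&=2\lambda\cb_i(\alphab_i^\top x-\tb_i),\\
\thetab_i&=\thetab_{i-1}+\xib_i-\E\xib_i,\qquad\thetab_0=0 .
\end{align*}
Then $\thetab_m=\lambda(\hb-\E\hb)$ and
$\|\phib_i\|_*\le\beta:=4|\lambda|RM/m$. These functions are continuous
and uniformly bounded on the ball, so all expectations below exist.

We claim that for $i=0,\ldots,m$ and \emph{every} affine $u$,
\begin{equation}
\label{eq:claim}
\E\,\Phi(u+\thetab_i)\le2(\cosh\beta)^i\cosh\|u\|_* .
\end{equation}
For $i=0$, we have $\Phi(u)\le e^{\|u\|_*}\le2\cosh\|u\|_*$.

Let $i\ge1$. We have $4\xib_i=\phib_i+\bm{s}|\phib_i|$, where
$\bm{s}\in\{-1,1\}$ is the sign of $\lambda\cb_i$ (take $\bm{s}=1$ at
zero). So for fixed $F$, the function $F+\xib_i-\E\xib_i$ is the average
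of
$$
F+\phib_i,\quad F+\bm{s}|\phib_i|,\quad
\E[F-\phib_i],\quad\E[F-\bm{s}|\phib_i|].
$$
Whatever the value of $\bm{s}$, the pair $\pm\bm{s}|\phib_i|$ is the pair
$\pm|\phib_i|$. Jensen's inequality and \eqref{eq:maxmin} therefore give
\begin{align}
\nonumber
&\E\,\Phi(F+\xib_i-\E\xib_i)\\
\nonumber
&\quad\le\frac14\,\E\sum_\pm
\big(\Phi(F\pm\phib_i)+\Phi(F\pm|\phib_i|)\big)\\
\label{eq:step}
&\quad\le\frac12\,\E\sum_\pm\Phi(F\pm\phib_i).
\end{align}
The $i$th triple is independent of $\thetab_{i-1}$. First condition on the
earlier triples and use \eqref{eq:step} with $F=u+\thetab_{i-1}$. Next
condition on the $i$th triple and use the induction hypothesis for the
affine functions $u\pm\phib_i$. Finally use \eqref{eq:cosh}. In this
order, we get
\begin{align*}
\E\,\Phi(u+\thetab_i)
&\le\frac12\,\E\sum_\pm\Phi\big((u\pm\phib_i)+\thetab_{i-1}\big)\\
&\le(\cosh\beta)^{i-1}\,\E\sum_\pm\cosh\|u\pm\phib_i\|_*\\
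&\le2(\cosh\beta)^i\cosh\|u\|_* ,
\end{align*}
which proves \eqref{eq:claim}.

Now take $u=0$ and $i=m$, and put $\tau=4RM/\sqrt m$. Since
$\cosh\beta\le e^{\beta^2/2}$,
$$
\E\,\Phi\big(\lambda(\hb-\E\hb)\big)\le2e^{\lambda^2\tau^2/2}.
$$
For $\epsilon>0$, Markov's inequality with each of
$\lambda=\pm\epsilon/\tau^2$ yields
$$
\P\Big(\sup_{B_0(R)}|\hb-\E\hb|>\epsilon\Big)
\le4e^{-\epsilon^2/(2\tau^2)} .
$$
The right side equals $\nu$ when $\epsilon=\tau\sqrt{2\log(4/\nu)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $a$, $b$, and $g$ from Lemma~\ref{lem:integral}, and let
$$
\cb_i=\frac{g(\alphab_i,\tb_i)}{mP(\alphab_i,\tb_i)} .
$$
Then \eqref{eq:a}--\eqref{eq:c} hold. On $B_0(R)$,
Lemma~\ref{lem:integral} says that $\E\fb_N=f$, so $\fb_N-f=\hb-\E\hb$.
Lemma~\ref{lem:sampling} with $M=8\pi^2\rho/P_{\min}$ gives
\eqref{eq:error}, because $32\sqrt2<46$.
\hfill\QED

\section{Application}
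\label{sec:application}

The smaller constants carry over to the model reference adaptive control
problem treated in \cite{LL}.

\subsection{Setup and Existing Results}

The plant is $\dot x_t=Ax_t+B(u_t+f(x_t))$, with $f:\R^n\to\R^\ell$
unknown. The controller of \cite[Chapter~12]{lavretsky} models $f$ by
$\Theta\Psi(x)$, for known features $\Psi$ and an unknown matrix $\Theta$.
Its tracking guarantee, summarized in \cite[Theorem~2]{LL}, asks two
things of $\|f(x)-\Theta\Psi(x)\|$. This error must be at most a tolerance
$\epsilon_0$ on a sufficiently large ball $B_0(R)$, and at most a known
function $\epsilon_{\max}(x)$ everywhere. Both conditions are verified in
\cite[Lemma~3]{LL} for the vector $\bm{\Psi}(x)$ that lists $1$, the
entries of $x$, and the $m$ neurons $\sigma(\alphab_i^\top x-\tb_i)$.

\subsection{Guarantees for the Nonlinearity}

The next lemma uses fewer neurons than \cite[Lemma~3]{LL}, and its
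$\epsilon_{\max}$ does not grow with $m$.

\begin{lemma}
{\it
Suppose that each entry of $f$ satisfies \eqref{eq:smooth}, and sample the
neurons as in Theorem~\ref{thm:main}. Let $\epsilon_0>0$, $\nu\in(0,1)$,
and $m\ge\ell\kappa^2\epsilon_0^{-2}\log(4\ell/\nu)$. With probability at
least $1-\nu$, some matrix $\bm{\Theta}$ satisfies
$$
\|f(x)-\bm{\Theta}\bm{\Psi}(x)\|
\le\epsilon_0+\sqrt\ell\,L\,\sigma(\|x\|-R)
$$
for all $x\in\R^n$, where $L=4\pi A_{n-1}\rho+8\pi^2\rho/P_{\min}$.
}
\end{lemma}

\begin{proof}
Build each row of $\bm{\Theta}$ from Theorem~\ref{thm:main}, with failure
probability $\nu/\ell$. By a union bound, with probability at least
$1-\nu$ every entry of the error has magnitude at most
$\epsilon_0/\sqrt\ell$ on $B_0(R)$. Each entry of $f$ is
$2\pi A_{n-1}\rho$-Lipschitz on $\R^n$, by \eqref{eq:waves} and
\eqref{eq:derivatives}. Each entry of the error is then $L$-Lipschitz, by
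\eqref{eq:a} and \eqref{eq:c}. The claim follows because the distance from
$x$ to $B_0(R)$ is $\sigma(\|x\|-R)$.
\end{proof}

\section{Conclusion and Future Directions}
\label{sec:conclusion}

The approximation theorem of \cite{LL} follows, with better constants,
from Taylor's formula and one induction. The induction uses the activation
only through the identity $2\sigma(y)=y+|y|$. It would be interesting to
find an equally direct argument for the gradient error studied in
\cite{LS}, where the neurons become step functions and this identity is no
longer available.

\end{document}
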